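\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[proposition]
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}
\title{The Optimal Horizon-Free Competitive Ratio for Electric Vehicle Charging Reservations with Small Laxity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tucker and Alizadeh gave a logarithmic competitive ratio for admitting electric vehicles (EVs) that book ahead and are tied irrevocably to one multi-cable charger. Their ratio grows with the size of the requests, and it requires each EV to be small relative to a charger. We determine how far flexibility in charging can remove these limitations. Suppose that a charger can supply $E$ vehicles at full rate, that values per unit of energy lie in $[1,U]$, and that every EV can be idle for a fraction $\epsilon$ of its stay. Suppose also that energy is free and that cables and transformers do not bind. For fixed $E$ and $U$ and $\epsilon\to0$, the best randomized ratio that holds for every time horizon is
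\[
(1+o(1))\,E\Big(\frac1\epsilon\sum_{j=0}^{E}\frac{(\ln U)^j}{j!}\Big)^{1/E},
\]
whatever the number of chargers. For fixed $U$, a ratio of $O(\ln(1/\epsilon))$ is attainable if and only if $E=\Omega(\ln(1/\epsilon))$. For such guarantees, neither randomization nor a large facility can replace the small-demand assumption.
\end{abstract}

\section*{Notation}
\noindent
\begin{tabular}{@{}ll@{}}
$\mathcal T$ & Time slots $t=1,\dots,T$\\
$M$ & Number of chargers, indexed by $m$\\
$C$, $E$ & Cables and output per slot of one charger\\
$I_n$, $h_n$ & Stay and energy request of user $n$\\
$v_{nm}$ & Value of user $n$ for service at charger $m$\\
$\rho_{nm}$ & Unit value $v_{nm}/h_n$\\
$U$ & Upper bound on unit values\\
$\epsilon$ & Laxity guaranteed by every user\\
$p_m(t)$ & Price of energy at charger $m$ in slot $t$\\
$\Delta$ & Sum of all final prices\\
$\phi_k$ & Truncated exponential series \eqref{eq:phi}\\
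$\alpha^\star$ & Optimal horizon-free competitive ratio\\
$\bar\alpha$ & Its asymptotic value \eqref{eq:abar}
\end{tabular}

\section{Introduction}

A parked electric vehicle (EV) rarely needs to charge during its entire stay. Electric vehicle supply equipment (EVSE) with one output and several cables takes advantage of this by moving power among the vehicles plugged into it \cite{somc}. A vehicle cannot, however, draw power from the next EVSE over. A facility is therefore a collection of small pools of power, and each reservation commits a vehicle to one of them.

Tucker and Alizadeh \cite{source} formulate online admission control for such facilities and analyze a posted-price mechanism. Their competitive ratio is logarithmic in the number of resources and in a valuation range that widens with the largest request. Their analysis assumes that every demand is small compared with every capacity, including the output of a single EVSE. Two improvements suggest themselves. First, the idle time of the vehicles might remove the dependence on request sizes. Second, it might be enough for demands to be small compared with the facility. We show that the first improvement is possible and that it cannot be combined with the second.

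Later work has sharpened the guarantees for small demands. Papers \cite{departures} and \cite{bostandoost} obtain the order-optimal ratio $O(\ln(UD))$ for rigid requests and for flexible charging, respectively, where $D$ is the ratio of the longest stay to the shortest. Paper \cite{ekbatani} finds the leading constant for rigid jobs that start on arrival. The matching lower bounds use requests with no idle time.

Guaranteed idle time has been studied in machine scheduling, for jobs that become known when their windows open and whose values equal their sizes. In our notation, greedy admission has ratio $1/\epsilon$ \cite{dasgupta}. The authors of \cite{schw} give a deterministic ratio of $E(\epsilon^{-1/E}-1)/(1-\epsilon)$ for one pool of $E$ machines, with a nearly matching deterministic lower bound. They also show that pooling is not needed for a logarithmic ratio in that setting: $M$ machines without preemption or migration allow a ratio of $1+M\epsilon^{-1/M}$, and $O(\ln(1/\epsilon))$ for suitable large $M$; see also \cite{jamalabadi}. We prove that advance reservations destroy this benefit of scale, even for randomized mechanisms.

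The construction closest to ours is that of Im and Wang \cite{imwang}, who use random nested intervals to bound the ratio of stochastic interval scheduling from below. Related bounds appear in \cite{goebel,chawla}. These bounds concern rigid intervals and are expressed through the size of the instance. We adopt the random nesting, and we combine it with the classical threats of growing demand \cite{lipton} and rising values \cite{zhou}. The new step is to show that any mechanism then produces, at each EVSE, a load that is essentially at least as variable as a Poisson load.

Our contributions are listed below. They concern ratios that hold for every horizon, against an oblivious adversary. Energy is free, unit values lie in $[1,U]$, and all users have laxity at least $\epsilon$. The upper bounds assume that cables and transformers do not bind.
\begin{enumerate}
\item We prove a lower bound for all $E$, $U$, $\epsilon$ and any number of EVSEs (Proposition~\ref{prop:lower}). It applies to randomized mechanisms that may revise charging schedules. In particular, the ratio is at least $E(\epsilon^{-1/E}-1)$, which is $1/\epsilon-1$ when one EV can absorb the whole output of an EVSE.
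\item We give deterministic posted prices that match this bound up to a factor depending only on $U$, for $\epsilon\le1/2$ (Proposition~\ref{prop:price}). When $E\ge\ln(1+2U/\epsilon)$, their ratio is $O(\ln(1+2U/\epsilon))$.
\item We give a randomized mechanism that matches the lower bound up to a factor $1+o(1)$ as $\epsilon\to0$, for every fixed $E$ and $U$ (Proposition~\ref{prop:upper}).
\end{enumerate}

Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:mech} develops the two mechanisms. Section~\ref{sec:eval} evaluates the bounds and discusses their scope.

\section{System Model}\label{sec:model}

\subsection{System Structure and User Characteristics}

We use the reservation model of \cite{source} and isolate the constraint on EVSE output. There are $M$ EVSEs, in one facility or several. Energy is measured so that an EV can receive at most one unit per slot. Each EVSE delivers at most $E$ units per slot, where $E$ is a positive integer, and has $C\ge E$ cables. The small-demand assumption of \cite{source} requires $E$ to be large. Solar generation covers all demand, so there is no procurement cost and no binding transformer limit.

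User $n$ announces a stay $I_n$, which is an interval of slots, and a positive integer request $h_n$. She also announces a value $v_{nm}$ for each EVSE $m$ in the facilities that she accepts. For known $U\ge1$ and $\epsilon\in(0,1)$, we assume
\begin{equation}\label{eq:assume}
1\le\rho_{nm}=v_{nm}/h_n\le U,\qquad h_n\le(1-\epsilon)|I_n|.
\end{equation}
As in \cite{source}, users may book ahead. The order of their requests is therefore unrelated to the order of their stays.

\subsection{Offline Problem Formulation}

An allocation assigns each admitted user to one acceptable EVSE, where she holds a cable throughout $I_n$. It gives her amounts $e_n(t)\in[0,1]$, $t\in I_n$, that sum to $h_n$. At each EVSE and slot, at most $E$ units of energy and $C$ cables are used. The social welfare is the total value of the admitted users, and $\OPT$ is its maximum.

The lower bound holds for every $C\ge E$. For the upper bounds we take $C$ large enough never to bind. The choice $C=ET$ always suffices. If every user has $h_n\ge|I_n|/2$, then $C\ge8E(1+\log_2T)$ suffices. Indeed, the stays that contain a given slot and have length in $[2^k,2^{k+1})$ span at most $2^{k+2}$ slots. Each needs at least $2^{k-1}$ units, so one EVSE can serve at most $8E$ of them.

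\subsection{Admission Decisions and Competitive Ratio}

An online mechanism must answer each request at once, either by rejecting it or by naming an EVSE. The answer is final, and the admitted users must always have a feasible allocation. Our lower bound lets the mechanism revise charging schedules freely. Our mechanisms fix the schedule on admission, as in \cite{source}.

A mechanism with welfare $\ALG$ is $\alpha$-competitive if $\OPT\le\alpha\,\Ex[\ALG]$ on every fixed request sequence satisfying \eqref{eq:assume}. We call $\alpha$ a \emph{horizon-free ratio} if, for every $T$, some mechanism is $\alpha$-competitive. Let $\alpha^\star$ be the infimum of these ratios when cables do not bind. Define
\begin{equation}\label{eq:phi}
\phi_k(z)=\sum_{j=0}^{k}\frac{(\ln z)^j}{j!}\quad\text{for }z\ge1,
\end{equation}
and $\phi_k(z)=z$ for $0\le z\le1$. We will compare $\alpha^\star$ with
\begin{equation}\label{eq:abar}
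\bar\alpha=E\big(\phi_E(U)/\epsilon\big)^{1/E}.
\end{equation}

\section{Lower Bound for Online Mechanisms}\label{sec:lower}

The adversary offers short stays first and longer stays later. At each length it offers only a sparse random selection. A mechanism that wants substantial welfare must place stays of many lengths on the same EVSE. It cannot control where these overlap, and the overlaps eventually use up the laxity of every longer stay. The offline solution chooses disjoint stays instead.

\subsection{Random Nested Reservations}

Assume for now that $\epsilon$ is rational, with denominator $N_0$. Fix integers $H,b\ge2$ and $\delta\in(0,1)$, and set $T=N_0b^{H-1}$. For each \emph{level} $l=1,\dots,H$, divide $\mathcal T$ into consecutive \emph{cells} of $N_0b^{l-1}$ slots. A cell above level 1 thus has $b$ children. Some cells are declared \emph{eligible} and are given a unit value in advance.

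The cells are visited level by level, starting from level 1, and from left to right within a level. Each cell $w$ has an independent Bernoulli variable $\xi_w$ with mean $\delta$. If $w$ is eligible and $\xi_w=1$, then $ME$ identical users request the stay $w$ and $(1-\epsilon)|w|$ units of energy. They accept every EVSE, at the unit value of $w$. All requests are made before slot 1.

Fix a mechanism, its random bits, and one EVSE. Let $c_w$ be the number of users with stay $w$ that this EVSE would receive if $\xi_w$ were 1, with $c_w=0$ for ineligible cells. This number depends only on the variables of cells visited before $w$. Feasibility gives $c_w\le c$, where $c=E/(1-\epsilon)$.

Write $c_l(t)$ and $\xi_l(t)$ for the variables of the level-$l$ cell containing $t$, and write $\langle\cdot\rangle_S$ for an average over the slots of $S$. Define
\begin{gather*}
\Lambda(t)=\delta\sum_{l=1}^Hc_l(t),\\
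g(y)=(y+1-E)^+-\epsilon y,\qquad G(x)=\Ex\,g(\Poi(x)),
\end{gather*}
where $\Poi(x)$ is Poisson with mean $x$. We have $G(0)=0$ and
\begin{equation}\label{eq:Gprime}
G'(x)=\Pr[\Poi(x)\ge E-1]-\epsilon .
\end{equation}
Both $g$ and $G$ are convex and 1-Lipschitz.

\begin{lemma}\label{lem:load}
For every mechanism and every EVSE,
\begin{equation}\label{eq:load}
\Ex\langle G(\Lambda)\rangle_{\mathcal T}\le\epsilon+c\delta+cH\delta^2+c^2H^2/\sqrt b .
\end{equation}
\end{lemma}

\begin{proof}
Fix a cell $u$ at level $i$. Let $\xi'_1,\dots,\xi'_H$ be fresh independent Bernoulli variables with mean $\delta$, and let $\Ex'$ average over these alone. For $0\le j<i$, set
\[
D_j=\Big\langle\Ex' g\Big(\sum_{l\le j}c_l\xi_l+\sum_{j<l<i}c_l\xi'_l\Big)\Big\rangle_u .
\]
We bound the two ends of this sequence and then compare them one level at a time, as in Lindeberg's method.

\emph{Step 1: if $c_u>0$, then $D_{i-1}\le\epsilon$.}
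Let $Y=\sum_{l<i}c_l\xi_l$ count the lower-level stays admitted at this EVSE. Those inside $u$ can be served together with one user whose stay is $u$. In total they need $(1-\epsilon)\sum_{t\in u}(Y(t)+1)$ units. In slot $t$ they receive at most
\[
\min\{E,Y(t)+1\}=Y(t)+1-(Y(t)+1-E)^+ .
\]
Hence $\langle(Y+1-E)^+\rangle_u\le\epsilon\langle Y+1\rangle_u$, which is the claim.

\emph{Step 2: $D_0\ge\langle G(\delta\sum_{l<i}c_l)\rangle_u-cH\delta^2$.}
If $\eta_1,\dots,\eta_N$ are identically distributed, their sum is the average of the variables $N\eta_j$. Thus $\Ex\psi(\sum_j\eta_j)\le\Ex\psi(N\eta_1)$ for convex $\psi$. Replacing each $c_l\xi'_l$ by a sum of $c_l$ independent Bernoulli variables therefore cannot increase $\Ex'g$. Each of these at most $cH$ variables can be coupled with a $\Poi(\delta)$ variable at expected distance $2(e^{-\delta}-1+\delta)\le\delta^2$. The claim follows because $g$ is 1-Lipschitz.

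\emph{Step 3: $\Ex|D_j-D_{j-1}|\le c^2/\sqrt b$ for $1\le j<i$.}
Now let $Y=\sum_{l<j}c_l\xi_l$. For a cell $u'\subseteq u$ at level $j+1$ and an integer $y\ge0$, put
\[
Q_{u',y}=\frac1b\sum_{w}(\xi_w-\delta)\big\langle g(Y+c_w+y)-g(Y+y)\big\rangle_w ,
\]
where $w$ ranges over the children of $u'$. The coefficient of $\xi_w-\delta$ is determined before $w$ is visited and has absolute value at most $c$. The terms are therefore orthogonal, and $\Ex|Q_{u',y}|\le c/\sqrt b$.

The sum $y=\sum_{j<l<i}c_l\xi'_l$ is constant on $u'$. Consequently $D_j-D_{j-1}$ is the average over $u'$ of $\Ex'Q_{u',y}$. This $y$ depends on later decisions, so we bound all its possible values at once. Since $g$ is affine on $[E-1,\infty)$, the quantity $Q_{u',y}$ is the same for all $y\ge E-1$. Its absolute value is thus at most $\sum_{y'=0}^{E-1}|Q_{u',y'}|$. Taking expectations and using $E\le c$ proves the claim.

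\emph{Step 4.}
Let $R_u=|D_{i-1}-D_0|$, so that $\Ex R_u\le c^2H/\sqrt b$. Consider the cells that are maximal under inclusion among those with $c_u>0$. They are disjoint, and $G(\Lambda)=0$ outside them. On such a cell, $\Lambda=\delta\sum_{l<i}c_l+\delta c_u$. Steps 1 and 2 give
\[
\langle G(\Lambda)\rangle_u\le\epsilon+c\delta+cH\delta^2+R_u .
\]
Multiply by $|u|/T$ and sum over the maximal cells. Extend the sum of the terms $R_u|u|/T$ to all cells of all $H$ levels. Taking expectations gives \eqref{eq:load}.
\end{proof}

\subsection{Limits on the Competitive Ratio}

We now arrange the levels in phases. The eligible region first expands, and then the values rise. Because the requests may stop after any phase, a competitive mechanism must keep admitting users as the phases proceed.

\begin{proposition}\label{prop:lower}
Let $\epsilon\in(0,1)$, $U\ge1$, $M\ge1$ and $C\ge E\ge1$, where $C$ may be unlimited. Every horizon-free ratio $\alpha$ satisfies
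\begin{equation}\label{eq:lower}
(\alpha+E)\,U^{2/\alpha}\ge\bar\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Users with a larger laxity also satisfy \eqref{eq:assume}, so by continuity we may assume that $\epsilon$ is rational. Put $\ell=\ln U$, $q=E/\alpha$ and $\beta=q/(1+q)$. Suppose that \eqref{eq:lower} fails. Equivalently,
\begin{equation}\label{eq:contra}
\beta^Ee^{-2q\ell}\phi_E(U)>\epsilon .
\end{equation}

\emph{Step 1: the limiting load.}
Let $X$ be exponential with mean 1, and let $Z=\Poi(q(\ell+X))$. Then $Z$ is the sum of a $\Poi(q\ell)$ variable and an independent geometric variable $W$, with $\Pr[W\ge y]=\beta^y$ for integers $y\ge0$. Using $q\ge\beta$ and \eqref{eq:contra},
\begin{align*}
\Pr[Z\ge E]&\ge\sum_{j=0}^Ee^{-q\ell}\frac{(q\ell)^j}{j!}\beta^{E-j}\\
&\ge\beta^Ee^{-q\ell}\phi_E(U)>\epsilon e^{q\ell}.
\end{align*}
For every integer $y$ we have $\Pr[W\ge y+1]\ge\beta\Pr[W\ge y]$, and the same inequality follows for $Z$. Therefore
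\begin{align*}
\Ex(Z+1-E)^+&\ge(1+q)\Pr[Z\ge E]\\
&>\epsilon(1+q+q\ell)=\epsilon(1+\Ex Z).
\end{align*}
Together with \eqref{eq:Gprime}, these inequalities show that
\begin{equation}\label{eq:limit}
\Ex\,G(q(\ell+X))>\epsilon,\qquad\Ex\,G'(q(\ell+X))>0 .
\end{equation}

\emph{Step 2: discretization.}
For an integer $k\ge2$, set $\gamma=1-1/k$, $K=k^2$, $P=K+\lfloor\ell/\ln(1/\gamma)\rfloor$ and $q_k=(1-e^{-k})q$. Let $a_0=0$, and for $r=1,\dots,P$ let
\begin{align*}
a_r&=\gamma^{(K-r)^+}, & \rho_r&=\gamma^{-(r-K)^+},\\
\omega_r&=a_r-a_{r-1}, & x_r&=(P-r+1)q_k/k .
\end{align*}
Then $1\le\rho_r\le U$, $a_r\rho_r=\gamma^{K-r}$, and $\omega$ is a probability distribution. If $S$ has distribution $\omega$, then $0\le K-S<K$ and $\Pr[K-S\ge j]=\gamma^j$ for $0\le j<K$. As $k\to\infty$, the variable $x_S$ thus converges in distribution to $q(\ell+X)$, with uniformly exponential tails. By \eqref{eq:limit}, we can fix $k$ so that
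\begin{equation}\label{eq:discrete}
\sum_s\omega_sG(x_s)>\epsilon,\qquad\sum_s\omega_sG'(x_s)>0 .
\end{equation}

\emph{Step 3: the instance.}
Let $1/\delta$ be an integer and let $b$ be a multiple of $k$. Use $H=Pk/\delta$ levels, divided into $P$ consecutive phases of $k/\delta$ levels each.

Set $A_r=\mathcal T$ for $r\ge K$, and $A_0=\emptyset$. For $r=K-1,\dots,1$, obtain $A_r$ from $A_{r+1}$ as follows. Take every cell inside $A_{r+1}$ at the lowest level of phase $r+1$, and keep its first $\gamma b$ children. Then $A_r$ is a union of cells of the highest level of phase $r$, and $|A_r|=a_rT$. A cell of phase $r$ is eligible if it lies in $A_r$, and its unit value is $\rho_r$. By construction,
\begin{equation}\label{eq:uniform}
|w\cap A_s|=(a_s/a_r)|w|\quad\text{for }s\le r
\end{equation}
whenever $w$ is an eligible cell of phase $r$.

Take an $\alpha$-competitive mechanism for this horizon. From now on, expectations also range over its random bits and a uniformly chosen EVSE. Define
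\[
\lambda_r=\frac{\delta}{a_rT}\,\Ex\sum_{w\text{ in phase }r}c_w|w| .
\]
If the requests stop after phase $s$, the expected welfare of the mechanism is $(1-\epsilon)MT\sum_{r\le s}\lambda_ra_r\rho_r$.

An offline solution can take the maximal requested cells of phase $s$ and put $E$ users from each on every EVSE. These cells are disjoint. They cover each slot of $A_s$ with probability $1-(1-\delta)^{k/\delta}\ge1-e^{-k}$. Competitiveness therefore implies $\sum_{r\le s}\lambda_ra_r\rho_r\ge q_ka_s\rho_s$. Since $\sum_{r\le s}a_r\rho_r\le ka_s\rho_s$, we obtain
\begin{equation}\label{eq:prefix}
\sum_{r\le s}(\lambda_r-q_k/k)\,a_r\rho_r\ge0\quad\text{for all }s.
\end{equation}

\emph{Step 4: the contradiction.}
By \eqref{eq:uniform}, the expected average of $\Lambda$ over a nonempty set $A_s\setminus A_{s-1}$ is $\sum_{r\ge s}\lambda_r$. Jensen's inequality and the tangent to $G$ at $x_s$ give
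\begin{align}
\Ex\langle G(\Lambda)\rangle_{\mathcal T}&\ge\sum_s\omega_sG\Big(\sum_{r\ge s}\lambda_r\Big)\nonumber\\
&\ge\sum_s\omega_sG(x_s)+\sum_r(\lambda_r-q_k/k)V_r,\label{eq:tangent}
\end{align}
where $V_r=\sum_{s\le r}\omega_sG'(x_s)$.

The sequence $G'(x_s)$ is nonincreasing, and so are its weighted running averages $V_r/a_r$. The last of these is positive by \eqref{eq:discrete}. Since $\rho_r$ is nondecreasing, $V_r/(a_r\rho_r)$ is positive and nonincreasing. Summation by parts with \eqref{eq:prefix} now shows that the final sum in \eqref{eq:tangent} is nonnegative. Lemma~\ref{lem:load} yields
\[
\sum_s\omega_sG(x_s)\le\epsilon+c(1+Pk)\delta+c^2H^2/\sqrt b .
\]
Choosing $\delta$ small and then $b$ large contradicts \eqref{eq:discrete}.
\end{proof}

\begin{corollary}\label{cor:lower}
For all parameters, $\alpha^\star\ge E(\epsilon^{-1/E}-1)$. For fixed $E$ and $U$, we have $\alpha^\star\ge\bar\alpha-O(1)$, uniformly in $M$ and $\epsilon$.
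\end{corollary}

\begin{proof}
For the first claim, use only unit values equal to 1. For the second, \eqref{eq:lower} and $\alpha\ge1$ give $\bar\alpha/\alpha\le(1+E)U^2$. Hence $\alpha+E\ge\bar\alpha(1-2\ln U/\alpha)\ge\bar\alpha-2(1+E)U^2\ln U$.
\end{proof}

\section{Online Allocation Mechanisms}\label{sec:mech}

Throughout this section cables do not bind. Both mechanisms give an admitted user one unit of energy in each of $h_n$ slots. A slot is \emph{full} at an EVSE when $E$ users are scheduled to charge in it.

\subsection{Online Marginal Prices}

We first use exponential prices, as in \cite{aap,source}. The prices in \cite{source} rise until one full slot can deter an entire request, which makes them depend on request sizes. With laxity, a user is excluded only when more than a fraction $\epsilon$ of her stay is full. A final price of order $U/\epsilon$ is then enough.

If $y$ users are scheduled in slot $t$ at EVSE $m$, post the price
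\begin{equation}\label{eq:price}
p_m(t)=\mu^{y}-1,\qquad\mu=(1+2U/\epsilon)^{1/E}.
\end{equation}
User $n$ chooses an acceptable EVSE and $h_n$ non-full slots of $I_n$ so as to maximize her value minus their total price. She is admitted if this utility is positive.

\begin{proposition}\label{prop:price}
Under \eqref{eq:assume}, with nonbinding cables, the prices \eqref{eq:price} are $(1+4E(\mu-1))$-competitive for all $M$ and $T$.
\end{proposition}

\begin{proof}
Let $u_n$ be the utility of user $n$, with $u_n=0$ if she is rejected. Then $\sum_nu_n\le\ALG$. Scheduling one unit at price $p$ raises that price by $(\mu-1)(p+1)$. An admission therefore raises the sum of prices by at most $(\mu-1)(v_{nm}+h_n)\le2(\mu-1)v_{nm}$. So the final sum satisfies $\Delta\le2(\mu-1)\ALG$.

Consider a user $n$ whom the optimum serves at EVSE $m$ with schedule $e_n$. Suppose first that $I_n$ had at least $h_n$ non-full slots at $m$ when she booked. Full slots are the most expensive, so the cheapest $h_n$ slots were available. Prices only rise, and hence $v_{nm}\le u_n+\sum_te_n(t)p_m(t)$ at the final prices. Such users contribute at most $\ALG+E\Delta$.

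For each remaining user at $m$, more than $\epsilon|I_n|$ slots of her stay lie in the final set $F_m$ of full slots. A minimal subfamily of these stays with the same union covers no slot more than twice. The union therefore has at most $2|F_m|/\epsilon$ slots. These users contribute at most $2EU|F_m|/\epsilon=E\sum_{t\in F_m}p_m(t)$. Altogether, $\OPT\le\ALG+2E\Delta$.
\end{proof}

\begin{corollary}\label{cor:order}
If $E\ge\ln(1+2U/\epsilon)$, then $\alpha^\star\le1+7\ln(1+2U/\epsilon)$. For fixed $U$, and uniformly in $E$, $M$ and $\epsilon\le1/2$,
\[
\alpha^\star=\Theta\big(E(\epsilon^{-1/E}-1)\big).
\]
In this range, $\alpha^\star=O(\ln(1/\epsilon))$ if and only if $E=\Omega(\ln(1/\epsilon))$.
\end{corollary}

\begin{proof}
The first claim follows from $e^x-1\le(e-1)x$ on $[0,1]$. For the second, let $L=E(\epsilon^{-1/E}-1)\ge\ln2$. Since $\mu\le(3U/\epsilon)^{1/E}$, we have $E(\mu-1)\le3U(L+1)$, while $\alpha^\star\ge L$ by Corollary~\ref{cor:lower}. Finally, $L/\ln(1/\epsilon)=(e^x-1)/x$ with $x=\ln(1/\epsilon)/E$, and this is bounded exactly when $x$ is.
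\end{proof}

\subsection{Proposed Algorithm and Performance Guarantees}

We now match the leading constant. Fix $E$ and $U$, and let $\epsilon$ be sufficiently small. Constants in $O(\cdot)$ depend only on $E$ and $U$. Set
\begin{gather*}
\zeta=\epsilon^{1/(8E)},\qquad
q=\frac1{1+2U\zeta}\Big(\frac{(1-2\zeta)\epsilon}{\phi_E(U)}\Big)^{1/E},\\
\kappa=\lceil\log_2(1/\zeta)\rceil,\quad J=\lceil\zeta^{-3}\rceil,\quad\Gamma=\lfloor1/\sqrt q\rfloor .
\end{gather*}
Then $\sqrt q\le\zeta^4$ and $E/q=(1+O(\zeta))\bar\alpha$.

Call user $n$ \emph{tight} if $h_n\ge(1-\zeta)|I_n|$. Proposition~\ref{prop:price} will handle the other users. The \emph{class} of a tight user is $k_n=\lfloor\log_2|I_n|\rfloor$.

Algorithm~\ref{alg} treats prices as dual variables and does not charge them as payments. It marks a user with a probability that makes her expected value proportional to the increase she causes in the dual objective. This follows the ratio-pursuit principle of \cite{pursuit}. The random opening of blocks is a local form of classification and random selection \cite{abfr}. Its purpose here is to keep the number of full slots in a stay from much exceeding the bound on its mean.

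\begin{algorithm}[t]
\small
\caption{\textsc{SparseReserve} (tight users only)}\label{alg}
\begin{algorithmic}[1]
\STATE Set all $p_m(t)=0$. Draw $\tau$ uniformly from $\{1,\dots,J\}$.
\STATE For each class $k$, cut the time axis into blocks of $2^{k+\tau}$ slots. Open each block independently with probability $\sqrt q$.
\FOR{each tight user $n$}
\STATE At each acceptable EVSE $m$, compute the surplus $\sigma_{nm}=\big(\rho_{nm}|I_n|-\sum_{t\in I_n}p_m(t)\big)^+$.
\STATE Let her \emph{candidates} be the $\Gamma$ EVSEs of largest positive surplus, or all those of positive surplus if there are fewer.
\STATE At each candidate $m$, set $d_{nm}=\sigma_{nm}/(\rho_{nm}|I_n|)$. Raise the lowest prices in $I_n$ to a common level until the average price on $I_n$ is $\rho_{nm}$.
\STATE Independently of all other choices, draw at most one candidate, choosing $m$ with probability $\sqrt q\,d_{nm}$.
\STATE \emph{Mark} $n$ at $m$ if $m$ was drawn and the class-$k_n$ block containing her first slot is open.
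\STATE Admit $n$ at $m$ if she is marked there and\\
(a) every earlier user marked at $m$ whose stay meets $I_n$ has class less than $k_n-\kappa$, and\\
(b) $I_n$ has at least $h_n$ non-full slots at $m$.
\STATE If she is admitted, reserve any $h_n$ of those slots. Otherwise reject her.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The draw is well defined because $d_{nm}\le1$ and $\Gamma\sqrt q\le1$. Prices and candidates do not depend on the random choices. User $n$ never raises a price above $\rho_{nm}$, so all prices stay in $[0,U]$. The final sum $\Delta$ equals the sum of $\sigma_{nm}$ over all users and their candidates.

\begin{lemma}\label{lem:dual}
The optimum $\OPT_1$ over tight users satisfies $(1-2U\zeta)\OPT_1\le(E+1/\Gamma)\Delta$.
\end{lemma}

\begin{proof}
Let $u_n$ be the total surplus of the candidates of $n$, divided by $\Gamma$. An EVSE that is not a candidate has surplus at most $u_n$. At the final prices, every acceptable $m$ therefore satisfies $\rho_{nm}|I_n|\le u_n+\sum_{t\in I_n}p_m(t)$. If the optimum serves $n$ at $m$ with schedule $e_n$, then
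\[
v_{nm}\le u_n+\sum_te_n(t)p_m(t)+U(|I_n|-h_n).
\]
Tightness gives $|I_n|-h_n\le2\zeta h_n\le2\zeta v_{nm}$. Sum over the users in the optimum and use $\sum_nu_n=\Delta/\Gamma$.
\end{proof}

Fix an EVSE $m$, consider only the users for whom it is a candidate, and drop the index $m$. Write $i\prec n$ if $i$ books before $n$, their stays intersect, and $k_i<k_n-\kappa$. In that case $|I_i|\le\zeta|I_n|$. Define $B_0(n)=|I_n|$ and
\[
B_j(n)=\sum_{i\prec n}d_iB_{j-1}(i)
=\sum_{i_1\prec\dots\prec i_j\prec n}d_{i_1}\cdots d_{i_j}|I_{i_1}| .
\]
The next lemma shows why the truncated series of the lower bound reappears. Its recursion resembles Garsia's moment bound for increasing processes \cite{garsia}.

\begin{lemma}\label{lem:chain}
For every $j\ge0$ and every such user $n$,
\[
B_j(n)\le(1+2U\zeta)^j\,\phi_j(\rho_n)\,|I_n| .
\]
\end{lemma}

\begin{proof}
We use induction on $j$; the case $j=0$ is immediate. For $j\ge1$, we have $\phi_j'(z)=1$ on $[0,1]$ and $\phi_j'(z)=\phi_{j-1}(z)/z$ for $z\ge1$. This derivative is positive and nonincreasing. Thus $\phi_j$ is increasing and concave, and $\phi_j(z)\le z$.

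User $i$ raises prices by a total of $d_i\rho_i|I_i|$, and only to levels at most $\rho_i$. She therefore raises $\sum_{t\in I_i}\phi_j(p(t))$ by at least
\[
\phi_j'(\rho_i)\,d_i\rho_i|I_i|=d_i\phi_{j-1}(\rho_i)|I_i| .
\]
All stays of users $i\prec n$ lie in an interval $I^+\supseteq I_n$ with $|I^+\setminus I_n|\le2\zeta|I_n|$. Let $p$ denote the prices just before $n$ books. Their average on $I_n$ is below $\rho_n$, because her surplus is positive. Summing the increases and using concavity,
\begin{align*}
\sum_{i\prec n}d_i\phi_{j-1}(\rho_i)|I_i|&\le\sum_{t\in I^+}\phi_j(p(t))\\
&\le\phi_j(\rho_n)|I_n|+2U\zeta|I_n| .
\end{align*}
Since $\phi_j(\rho_n)\ge1$, the induction hypothesis completes the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
Fix $E$ and $U$. Under \eqref{eq:assume}, with nonbinding cables and sufficiently small $\epsilon$, there is a randomized mechanism with competitive ratio $(1+O(\epsilon^{1/(8E)}))\bar\alpha$ for all $M$ and $T$.
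\end{proposition}

\begin{proof}
We first analyze Algorithm~\ref{alg} at the fixed EVSE. User $n$ is marked with probability $qd_n$, and her value is at least $(1-\zeta)\rho_n|I_n|$. If $\eta_n$ is her probability of rejection given that she is marked, the expected welfare at this EVSE is at least
\begin{equation}\label{eq:welfare}
(1-\zeta)\,q\sum_n\sigma_n(1-\eta_n).
\end{equation}
Conditioning on her mark leaves the joint distribution of $\tau$, the blocks of other classes, and the draws of other users unchanged.

\emph{Step 1: failures of test (a).}
Let $\mathcal K_n$ be the set of earlier users $i$ whose stays meet $I_n$ and who have $k_i\ge k_n-\kappa$. Given that $n$ is marked, test (a) fails with probability at most $\sqrt q\sum_{i\in\mathcal K_n}d_i$.

If $i\in\mathcal K_n$, then $|I_n|\le4|I_i|/\zeta$. For fixed $i$, all these stays $I_n$ lie within an interval of at most $9|I_i|/\zeta$ slots. Prices never exceed $U$, so the corresponding surpluses sum to at most $9U|I_i|/\zeta$. Since $d_i|I_i|\le\sigma_i$, exchanging the sums gives
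\begin{equation}\label{eq:testa}
\sum_n\sigma_n\sqrt q\sum_{i\in\mathcal K_n}d_i\le9U\zeta^3\sum_i\sigma_i .
\end{equation}

\emph{Step 2: failures of test (b).}
Condition on $n$ being marked. A \emph{chain} is a sequence $i_1\prec\dots\prec i_E$ with $i_E\prec n$. It is marked if all its members are marked. It \emph{covers} the slots of $I_n$ that lie in all their stays.

If $n$ passes test (a), then every full slot of $I_n$ is covered by a marked chain. To see this, list the $E$ users charging in that slot in booking order, and apply test (a) to each of them and to $n$.

The members of a chain have distinct classes. Given any $\tau$, the chain is thus marked with probability $q^Ed_{i_1}\cdots d_{i_E}$. It covers at most $|I_{i_1}|$ slots. By Lemma~\ref{lem:chain}, the sum over chains of this probability times the number of covered slots is at most
\begin{equation}\label{eq:mean}
q^EB_E(n)\le(1-2\zeta)\epsilon|I_n| .
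\end{equation}

Let $\kappa'=\lceil\log_2(1/(\zeta^3\epsilon))\rceil=O(\ln(1/\zeta))$. Call a class $k<k_n-\kappa$ \emph{coarse} if $k+\tau\ge k_n$, \emph{fine} if $k+\tau<k_n-\kappa'$, and \emph{intermediate} otherwise. We treat the three kinds in turn.

There are at most $J$ coarse classes. In each, the users whose stays meet $I_n$ belong to at most four blocks. Except with probability $4J\sqrt q=O(\zeta)$, all these blocks are closed. Then no marked chain with a coarse member covers a slot.

A given chain has an intermediate member for at most $E\kappa'$ values of $\tau$. By \eqref{eq:mean}, marked chains with such a member cover at most $(E\kappa'/J)\epsilon|I_n|$ slots in expectation. By Markov's inequality, they cover more than $\zeta\epsilon|I_n|$ slots with probability at most $E\kappa'/(J\zeta)=O(\zeta)$.

Finally, fix $\tau$ and let $Z_t$ indicate that slot $t$ is covered by a marked chain whose members are all fine. If no class is fine, every $Z_t$ is zero. Otherwise, $Z_t$ depends only on the draws and blocks of fine users whose stays contain $t$. If $Z_t$ and $Z_{t'}$ share a draw or a block of class $k$, then
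\[
|t-t'|<2^{k+\tau}+2^{k+1}\le2^{k_n-\kappa'}\le\zeta^3\epsilon|I_n| .
\]
So each $Z_t$ is correlated with at most $2\zeta^3\epsilon|I_n|$ of the indicators, and each such covariance is at most $\Ex Z_t$. By \eqref{eq:mean}, the sum $\sum_tZ_t$ has mean at most $(1-2\zeta)\epsilon|I_n|$ and variance at most $2\zeta^3\epsilon^2|I_n|^2$. By Chebyshev's inequality, it exceeds $(1-\zeta)\epsilon|I_n|$ with probability at most $2\zeta$.

Except with probability $O(\zeta)$, marked chains therefore cover at most $\epsilon|I_n|$ slots. In that event \eqref{eq:assume} ensures that $n$ passes test (b) whenever she passes test (a).

\emph{Step 3: the ratio.}
Step 2 and \eqref{eq:testa} give $\sum_n\sigma_n\eta_n=O(\zeta)\sum_n\sigma_n$. Summing \eqref{eq:welfare} over the EVSEs shows that the expected welfare is at least $(1-O(\zeta))q\Delta$. By Lemma~\ref{lem:dual}, Algorithm~\ref{alg} has ratio $\alpha_1=(1+O(\zeta))\bar\alpha$ on tight users.

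The other users have laxity at least $\zeta$. On them, Proposition~\ref{prop:price} with $\zeta$ in place of $\epsilon$ gives a ratio $\alpha_2=O(1/\zeta)$. This is $O(\zeta\bar\alpha)$, because $\bar\alpha\ge\zeta^{-8}$.

With probability $\alpha_1/(\alpha_1+\alpha_2)$, serve only the tight users, by Algorithm~\ref{alg}. Otherwise serve only the remaining users, by posted prices. The optima of the two groups sum to at least $\OPT$, so the combined ratio is at most $\alpha_1+\alpha_2$.
\end{proof}

Combining this with Corollary~\ref{cor:lower} gives the sharp result.

\begin{corollary}
For fixed $E$ and $U$, as $\epsilon\to0$ and uniformly in the number of EVSEs,
\[
\alpha^\star=(1+o(1))\,E\Big(\frac1\epsilon\sum_{j=0}^{E}\frac{(\ln U)^j}{j!}\Big)^{1/E}.
\]
In particular, $\alpha^\star=(1+o(1))(1+\ln U)/\epsilon$ when $E=1$.
\end{corollary}

\section{Evaluation of the Bounds}\label{sec:eval}

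\subsection{The Value of Sharing Output}

Table~\ref{tab} evaluates the two non-asymptotic bounds, both of which hold for every $M$. For these parameters, deterministic prices on EVSEs with $E=4$ have a better guarantee than any mechanism can have on EVSEs with $E=1$. Adding more EVSEs of the smaller kind does not close the gap.

\begin{table}[h]
\centering
\caption{Bounds on $\alpha^\star$ for $\epsilon=0.01$ and $U=1$}\label{tab}
\begin{tabular}{lccccc}
\hline
$E$ & 1 & 2 & 4 & 8 & 16\\
\hline
Lower (Corollary~\ref{cor:lower}) & 99 & 18 & 8.6 & 6.2 & 5.3\\
Upper (Proposition~\ref{prop:price}) & 801 & 107 & 46 & 32 & 27\\
\hline
\end{tabular}
\end{table}

\subsection{Comparison with Admission on Arrival}

Take $E=U=1$, $M=5$ and $\epsilon=0.01$. If every request is made at the start of its stay, the non-preemptive algorithm of \cite{schw} has ratio $1+5\cdot100^{1/5}<14$. With advance reservations, every horizon-free ratio is at least 99. For $M=\lceil\ln(1/\epsilon)\rceil$, the corresponding bounds are $O(\ln(1/\epsilon))$ and $1/\epsilon-1$, an exponential separation.

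\subsection{Length of the Horizon}

The hard instances are long. For an explicit example, take $E=U=1$, $\epsilon=\delta=1/H$ and $b=H^6$, and make every cell eligible. Then $T\le H^{6H}$, $c\le2$ and $G(x)=(1-\epsilon)x$. Lemma~\ref{lem:load} bounds the expected online welfare by $9\epsilon MT$. The maximal requested cells give an expected offline welfare of at least $(1-1/e)(1-\epsilon)MT$. A ratio of at least $(1/\epsilon-1)/15$ is thus forced with $\ln T\le6\epsilon^{-1}\ln(1/\epsilon)$.

Our bounds are therefore consistent with guarantees that grow logarithmically with the horizon. They determine what can be promised from laxity alone, and they do not predict performance on a single day with few slots.

\section{Conclusion}

We determined the optimal horizon-free competitive ratio for EV charging reservations, including its leading constant, for fixed $E$ and $U$ as the laxity tends to zero. The setting was that of \cite{source} with free energy and nonbinding cables. Laxity removes the dependence on request sizes, but the ratio remains logarithmic in $1/\epsilon$ only if each individual EVSE can charge logarithmically many vehicles at once. The lower bound also applies to any more general model that contains this setting. The sharp ratio for a fixed laxity, and matching upper bounds with scarce cables or time-varying procurement costs, remain open.

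\end{document}
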